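# Neural Exploration of Contextual Bandits Requires Feature Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** EE-Net explores with a second network that reads the gradient of the reward network and is trained on its residual. It plays the arm with the largest sum of the two outputs. We ask which exploration networks make this scheme work. No lazy (kernel-regime) network does. Suppose the reward network learns fast enough to fit a repeated example. Then for every kernel, every exploration learning rate and every initialization of size at most $T$, some noiseless two-armed linear problem in $\mathbb R^3$ forces regret $\Omega(T/\log^3T)$. Retraining on all past data still gives linear regret for every fixed non-constant dot-product kernel. A network that learns its features succeeds with the same labels, loss and selection rule. With one gradient step per round, its regret is $\widetilde O(\sqrt T)$ without noise and $\widetilde O(T^{5/6})$ with noise. With retraining and logarithmic depth, it is $\widetilde O(\sqrt T)$ with noise.

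## 1 Introduction

In a contextual bandit, a learner repeatedly chooses among arms described by context vectors and sees only the reward of its choice. It must therefore try arms whose rewards it may have underestimated. Neural bandit algorithms usually do this with a confidence width computed from past gradients (Zhou et al., 2020; Zhang et al., 2021).

EE-Net (Ban et al., 2022, 2026) proposes to learn the exploration instead. An exploitation network $f_1$ predicts the reward. An exploration network $f_2$ receives the gradient of $f_1$ and is trained on the residual of $f_1$. The learner is greedy with respect to $f_1+f_2$. Ban et al. analyze networks that stay near their initialization. They attribute early exploration to the random initialization of $f_2$ and suggest optimizing it.

This raises a question: **for which exploration networks and initializations does EE-Net actually explore?** One might expect a sufficiently optimistic initialization, or a well-chosen kernel, to be enough. We show that what matters is whether $f_2$ learns features.

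| Training | Lazy $f_2$ | Feature-learning $f_2$ |
|---|---|---|
| One gradient step per round | $\Omega(T/\log^3T)$ without noise | $\widetilde O(\sqrt T)$ without noise, $\widetilde O(T^{5/6})$ with noise |
| Replay of all past data | $\Omega(T)$ without noise | $\widetilde O(\sqrt T)$ with noise |

Our contributions are the following.

1. We prove the lower bounds in the table. The first covers all kernels, including discontinuous ones designed for the horizon. The second covers fixed non-constant dot-product kernels. Both allow optimistic and random initializations.
2. We give an exploration network for which the unchanged EE-Net update has sublinear regret on arbitrary contexts.
3. We show that, with replay and logarithmic depth, every stationary point of the exploration loss encodes the confidence matrix of NeuralUCB up to a logarithmic factor.

Section 3 defines the problem, Section 4 describes the network, and Section 5 states the results. The proofs are in the appendices.

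## 2 Related Work

NeuralUCB and NeuralTS adapt the linear analysis of Abbasi-Yadkori et al. (2011) to the neural tangent kernel (NTK; Jacot et al., 2018). Foster and Rakhlin (2020) and Deb et al. (2023) combine online regression with randomized actions.

For EE-Net, Ban et al. (2026) state a bound of order $\sqrt{T\Psi}$, where $\Psi$ is the least squared error on the realized rewards among networks near initialization. If one context recurs $T$ times with independent noise of variance $\sigma^2$, then $\mathbb E\Psi\ge\sigma^2(T-1)$. That bound therefore leaves our question open.

Greedy regression succeeds on diverse contexts (Bastani et al., 2021) and can fail otherwise (Jiang et al., 2020). Rashid et al. (2020) observe that generalization erodes optimistic initial values. We know of no earlier regret lower bound that is uniform over kernels and initializations. Separations between lazy training (Chizat et al., 2019) and feature learning usually use targets that kernels learn slowly (Wei et al., 2019). Our target is linear, and the difficulty comes from exploration. The back-and-forth sequence in Appendix A is adapted from the study of forgetting by Evron et al. (2022).

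Our network is related to random network distillation (Burda et al., 2019), which Zanger et al. (2026) connect to ensembles and Bayesian inference. Ash et al. (2022) approximate the elliptical bonus by regressing random targets, and use gradient features to do so. Those methods use artificial labels, whereas we keep the scalar residual label of EE-Net. We also draw on reward shifting (Sun et al., 2022) and on the spectral effect of depth in linear networks (Arora et al., 2019).

## 3 Problem Definition

In round $t\le T$ the learner receives a finite set of arms $\mathcal X_t$, plays $x_t\in\mathcal X_t$, and observes $r_t=h(x_t)+\xi_t$. Rewards are centered, with $|h|\le1$. The noise has conditional mean zero and satisfies $|\xi_t|\le\sigma\le1$. The regret is
$$R_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal X_t}h(x)-h(x_t)\Big).$$

**Algorithm 1 (EE-Net; Ban et al., 2026).** In round $t$:

1. Play an arm $x_t$ maximizing $f_1(x;\theta_{t-1})+f_2(\nabla_\theta f_1(x;\theta_{t-1});w_{t-1})$.
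2. Record $\phi_t=\nabla_\theta f_1(x_t;\theta_{t-1})$ and $y_t=r_t-f_1(x_t;\theta_{t-1})$.
3. Train $f_1$ on $(x_t,r_t)$ and $f_2$ on $(\phi_t,\ell(y_t))$.

The label $\ell(y)$ is one of their three choices: $y$, $|y|$ or $\max(y,0)$. We consider two training rules.

**One-step training.** Each network takes one gradient step on half its squared error, with rates $\eta_1,\eta_2\in[0,1]$. This is the algorithm as Ban et al. state it.

**Replay.** Their experiments retrain on all past data, following Zhou et al. (2020). We model this by letting $\theta_t$ and $w_t$ be stationary points of, respectively,
$$\sum_{s\le t}\big(f_1(x_s;\theta)-r_s\big)^2+\lambda_1\|\theta-\theta_0\|^2,\qquad\sum_{s\le t}\big(f_2(\phi_s;w)-\ell(y_s)\big)^2+\lambda_2\|w-w_0\|^2,$$
where $\lambda_1,\lambda_2>0$.

**Definition (Lazy network).** The network $f_2$ is *lazy* if
$$f_2(\phi;w)=g(\phi)+\langle w,\psi(\phi)\rangle,\qquad w_0=0.$$
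Here $\psi$ is a non-random measurable map into the unit sphere of a Hilbert space, and the initial function $g$ may be random. The kernel is $k(\phi,\phi')=\langle\psi(\phi),\psi(\phi')\rangle$.

**Notation.** Matrix norms are Frobenius norms. We write $\Sigma_t=\sum_{s\le t}\phi_s\phi_s^\top$ and $A_t=I+\Sigma_t$.

## 4 Proposed Method: A Pooled Exploration Network

We change only the architecture of $f_2$. It is a trainable linear map followed by one Euclidean pooling unit with a fixed offset $\tau$:
$$f_2(\phi)=\sqrt{\tau^2+\|W\phi\|^2}.\tag{1}$$

**(1) Shallow network.** For one-step training, the parameter is $W$, initialized at $\beta I$.

**(2) Deep network.** For replay, $W=\beta U^L$. The parameter is a symmetric matrix $U$, initialized at $I$ and shared by $L$ layers.

**Remark (Why the gradient is the right input).** A gradient step on $f_1$ multiplies its parameter error by $I-\eta\phi_t\phi_t^\top$, up to noise. A gradient step on (1) multiplies $W$ by the same matrix, up to a term from the label. Hence $\|W\phi\|$ measures how much of the initial error can survive at $\phi$.

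**Remark (Exploration direction).** The network (1) never outputs a negative value and does not estimate the residual. It explores through the part of its initialization that training has not yet removed.

**Remark (Space complexity).** If $f_1$ has $p$ parameters, then $W$ has $p^2$. We claim no memory saving over NeuralUCB.

## 5 Regret Analysis

### 5.1 Lazy Networks

A *simple instance* in $\mathbb R^d$ has the following form:

- The reward is $h(x)=\langle\theta^*,x\rangle$ with $\|\theta^*\|\le1$, and there is no noise.
- The exploitation network is $f_1(x;\theta)=\langle\theta,x\rangle$ with $\theta_0=0$, so the input of $f_2$ is $x$.
- Each round offers two unit vectors, fixed in advance. Offering the same vector twice forces it to be played.

The instance may depend on the law of $g$, but not on its realization.

**Theorem 1.** There is an absolute constant $c>0$ such that the following holds for all large $T$. Let $f_2$ be any lazy network with $\mathbb E|g(x)|\le T$ for all $x$. Use one-step training with any $\eta_2$ and any $\eta_1\ge200\log^3T/T$. Then some simple instance in $\mathbb R^3$ has
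$$\mathbb ER_T\ge cT/\log^3T.$$

Some condition on $\eta_1$ is necessary. If $\eta_1=0$, an optimistically initialized lookup table has sublinear regret.

**Theorem 2.** Let $k(x,y)=\kappa(\langle x,y\rangle)$, where $\kappa(u)=\sum_{j\ge0}a_ju^j$ with $a_j\ge0$, $\sum_ja_j=1$ and $a_0<1$. There are $d$ and $c>0$, depending only on $\kappa$, with the following property. Use replay with $\lambda_1=o(T)$. Then for all large $T$, every $\lambda_2$ and every law of $g$, some simple instance in $\mathbb R^d$ has $\mathbb ER_T\ge cT$.

These kernels include the normalized NTKs of fully connected ReLU networks of every fixed depth.

**Remark (Proof workflow).** Fitting one arm can disturb the prediction of $f_1$ at a nearby arm, so the bonus there must rise again. A lazy network can arrange this only if its kernel is negative between nearby arms. Such a kernel is nearly diagonal on some arc. Sweeping that arc erases the bonus while $f_1$ keeps most of its error. This proves Theorem 1. Theorem 2 uses a different obstruction: kernel interpolation overshoots, so removing optimism at some arms creates pessimism at another.

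### 5.2 Feature-Learning Networks

The arm sets may now have any size and may be chosen adaptively. Let $S\ge1$, and let $\Gamma\ge1$ be a known bound on $\log\det A_T$. For gradients in the unit ball of $\mathbb R^p$, one may take $\Gamma=p\log(2+T)$.

**Assumption 1.** There is $\theta^*$ with $\|\theta^*-\theta_0\|\le S$ such that, for every offered $x$ and every $\theta$ with $\|\theta-\theta^*\|\le S+2\sqrt T$,
$$\|\nabla f_1(x;\theta)\|\le1,\qquad\big|h(x)-f_1(x;\theta)-\langle\nabla f_1(x;\theta),\theta^*-\theta\rangle\big|\le1/T.$$

This is the near-linearity used in analyses of wide networks. Simple instances satisfy it with $S=1$.

**Theorem 3.** Under Assumption 1, use the shallow network with one-step training, $\ell(y)=y$, and
$$\eta_1=\eta_2=\eta=\min\Big\{1,\Big(\frac{S^2\Gamma}{\sigma^2T^2}\Big)^{1/3}\Big\},\qquad\tau=\beta=S\sqrt{\eta T/\Gamma}.$$
Then
$$\mathbb ER_T=O\Big(S\sqrt{\Gamma T}+(\sigma S^2\Gamma)^{1/3}T^{5/6}\Big).$$

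On simple instances in $\mathbb R^3$ this is $O(\sqrt{T\log T})$. The linearization of the same network at initialization has regret $\Omega(T/\log^3T)$ by Theorem 1. The offset is not responsible for the separation: Appendix C also gives sublinear regret with $\tau=0$.

**Theorem 4.** Let $f_1(x;\theta)=\langle\theta,\phi(x)\rangle$ with $\theta_0=0$ and $\|\phi(x)\|\le1$, and let $h=f_1(\cdot;\theta^*)$ with $\|\theta^*\|\le S$. For $T\ge3$ and $\delta\in(0,1)$, put $\gamma=S+\sqrt{\Gamma+2\log(1/\delta)}$. Use the deep network with replay, any of the three labels, and
$$L=\lceil\log_2T\rceil,\quad\tau=4\gamma,\quad\beta=3\gamma\sqrt L\Big(\frac T{L\Gamma}\Big)^{1/4},\quad\lambda_1=1,\quad\lambda_2=L\beta^2.$$
Then, with probability at least $1-\delta$,
$$R_T\le17\gamma\sqrt{L\Gamma T}.$$

No global optimization of the exploration loss is needed, because of the following lemma.

**Lemma 5.** In the setting of Theorem 4, if $|\ell(y_s)|\le\tau/2$ for all $s\le t$, then every stationary point $U$ satisfies
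$$\frac1{9L}A_t^{-1}\preceq U^{2L}\preceq2A_t^{-1}.$$

### 5.3 Connection to the Neural Tangent Kernel

In Theorem 4, suppose the $n$ arms of each round are fixed in advance. Let $H$ be the Gram matrix of all $Tn$ gradient features, and let $\widetilde d=\log\det(I+H)/\log(1+Tn)$. Since $\log\det A_T\le\log\det(I+H)$, the bound becomes
$$\widetilde O\Big(\sqrt{\widetilde dT}\,\big(S+\sqrt{\widetilde d}\big)\Big).$$
This rate is known for confidence-bound algorithms. Ban et al. (2026, Section 5.1) state it for EE-Net, but their derivation replaces $\mathbb E(r-f)^2$ by $(h-f)^2$, which omits the noise variance. Theorem 4 attains the rate with noise and repeated contexts. Theorem 2 shows that a fixed ReLU NTK for $f_2$ cannot.

## 6 Conclusion

A network trained on residuals can drive exploration, but in the settings above it must leave the kernel regime to do so. Two gaps remain. We do not know whether the exponent $5/6$ in Theorem 3 is optimal, and Theorem 2 does not cover arbitrary or horizon-dependent kernels.

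## Appendix A. Proof of Theorem 1

Write $\eta_*=200\log^3T/T$, $F=f_1+f_2$ and $v=\theta^*-\theta$. A play of $x$ multiplies $v$ by $I-\eta_1xx^\top$, so $\|v\|\le1$ throughout. Sections A.1–A.3 assume $\eta_2\ge\eta_*$. Section A.4 treats smaller rates.

### A.1 Repeated Plays Are Projections

A *drill* on $x$ is a run of at least $N=1+\lceil7\log T/\eta_*\rceil$ consecutive plays of $x$. An *ideal drill* is the update
$$v\leftarrow v-\langle v,x\rangle x,\qquad f_2\leftarrow f_2-f_2(x)\,k(x,\cdot).$$
It projects $v$ and $w$ orthogonally onto the hyperplanes $\langle v,x\rangle=0$ and $f_2(x;w)=0$.

Each instance below uses $O(\log T)$ distinct arms. By Markov's inequality, $|g|\le T^2$ on all of them with probability $1-o(1)$. We work on this event. Each step then increases $\|w\|$ by at most $T^2+1$, so $|f_2|\le2T^3$ on these arms.

The $j$-th label in a drill has size at most $(1-\eta_*)^{j-1}$. After a drill of length $n$, therefore,
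$$|\langle v,x\rangle|\le T^{-7},\qquad|f_2(x)|\le2T^3(1-\eta_*)^n+n(1-\eta_*)^{n-1}\le3T^{-4}.$$
During the drill, $v$ moves only along $x$ and $w$ only along $\psi(x)$. Hence these numbers bound the distances from the ideal updates. Projections are nonexpansive, so after any sequence of drills all scores are within $T^{-2}$ of their ideal values.

Suppose the last drill was on $y$ and the ideal scores satisfy $F(y)-F(x)\ge1/T$. Offering $\{x,y\}$ from then on merely prolongs that drill, so the learner never plays $x$. We say it is *trapped* on $y$.

### A.2 Nonnegative Correlations Fail

**Lemma A.1.** Suppose $x,y$ are at angle $\omega\in[T^{-1/3},\pi/3]$ and $k(x,y)\ge0$. Then some simple instance has $\mathbb ER_T\ge\omega T/30$.

*Proof.* Write $y=x\cos\omega+x'\sin\omega$, where $x'\perp x$ is a unit vector. Put $\theta^\circ=(x+x')/2$. Then
$$\langle\theta^\circ,y-x\rangle=\tfrac12(\sin\omega+\cos\omega-1)\ge\omega/6.\tag{2}$$
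Let $\Delta=g(y)-k(x,y)g(x)$.

First take $\theta^*=\theta^\circ$ and drill $x$. Ideally $\theta=x/2$, $f_2(x)=0$ and $f_2(y)=\Delta$. Thus
$$F(x)-F(y)=\tfrac12(1-\cos\omega)-\Delta.$$
If $\Delta\le0$, the learner is trapped on the worse arm $x$.

Next take $\theta^*=-\theta^\circ$, and drill $x$ and then $y$. Ideally $\theta=-(x+y\sin\omega)/2$, $f_2(y)=0$ and $f_2(x)=-k(x,y)\Delta$. Thus
$$F(y)-F(x)=\tfrac12(1-\cos\omega)(1-\sin\omega)+k(x,y)\Delta.$$
If $\Delta\ge0$, the learner is trapped on the worse arm $y$.

One of these two events has probability at least $1/2$. The trap lasts at least $T/2$ rounds, and (2) gives the claim. ∎

### A.3 Negative Correlations Fail

Let $M$ be the least even integer with $M\ge3\log T$. Put
$$\omega=\frac\pi{6M},\qquad J=16M(M+1),\qquad\omega_0=\frac\omega J=\Theta(\log^{-3}T).$$
By Lemma A.1, we may assume that $k<0$ for all pairs at an angle in $[\omega_0,\pi/3]$.

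**Lemma A.2.** Some great-circle arc of length $\pi/6$ has equally spaced points $x_0,\dots,x_M$ whose kernel matrix satisfies $\|K-I\|\le1/4$.

*Proof.* Fix any such arc and any $i\ne j$. Rotate $x_j$ about $x_i$ by the multiples of $2\pi/J$, obtaining $z_1,\dots,z_J$. All angles among $x_i,z_1,\dots,z_J$ lie in $[\omega_0,\pi/3]$, so all their off-diagonal kernel values are negative. With $c_l=-k(x_i,z_l)>0$,
$$\sum_lc_l^2=-\Big\langle\psi(x_i),\sum_lc_l\psi(z_l)\Big\rangle\le\Big\|\sum_lc_l\psi(z_l)\Big\|\le\Big(\sum_lc_l^2\Big)^{1/2}.$$
Hence $\sum_lc_l^2\le1$.

Now rotate the arc uniformly at random. Every pair $(x_i,z_l)$ then has the law of $(x_i,x_j)$, so $\mathbb Ek(x_i,x_j)^2\le1/J$. Summing over pairs gives $\mathbb E\|K-I\|^2\le1/16$. ∎

Let $x_i'$ be the unit tangent to this arc at $x_i$, oriented from $x_0$ to $x_M$. Take $\theta^*=(x_0+x_0')/2$. A *sweep* drills all $M+1$ points in order. Perform $M$ sweeps in alternating directions, starting and ending at $x_0$. This takes $M(M+1)N\le T/2$ rounds. We compute the ideal scores.

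**The bonus vanishes.** Let $b$ be the vector of values of $f_2$ at these points. In the order of a sweep, write $K=I+E+E^\top$ with $E$ strictly lower triangular. The sweep subtracts $Km$ from $b$, where $(I+E)m=b$. The new vector is $-E^\top(I+E)^{-1}b$, whose norm is at most $\|b\|/3$. After $M$ sweeps,
$$\|b\|\le3^{-M}\sqrt{M+1}\,T^2\le1/T.$$

**The error survives.** The first drill leaves $v=x_0'/2$. Projecting $x_i'$ onto $x_{i\pm1}^\perp$ gives $x_{i\pm1}'\cos\omega$. At the end, therefore, $v=\mu x_0'/2$ with
$$\mu=(\cos\omega)^{M^2}\ge1-\pi^2/72>0.86.$$
It follows that
$$f_1(x_0)-f_1(x_M)=\tfrac12\big(1-\cos\tfrac\pi6\big)-\tfrac14(1-\mu)>0.03,\qquad h(x_M)-h(x_0)>0.18.$$
Offering $\{x_0,x_M\}$ traps the learner on $x_0$ and gives linear regret.

### A.4 Slow Exploration Networks Fail

Let $\eta_2<\eta_*$. Fix orthogonal unit vectors $x,z$, and write $k=k(x,z)$ and $n_0=\lfloor T/4\rfloor$. We give three instances such that, for every $g$, one of them has regret $\Omega(T/\log^3T)$. Averaging over $g$ then finishes the proof.

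Suppose $h(z)=a>0$ and only $z$ has been played, $n\ge n_0$ times. The labels are $a(1-\eta_1)^{j-1}$, and those after round $n_0$ sum to $o(1)$. The difference $D=F(x)-F(z)$ equals
$$D_n(a)=g(x)-kg(z)-(1-k)\big[(1-\eta_2)^ng(z)+a\,m\,(1-\eta_2)^{n-n_0}\big]-a+o(1),$$
where $m=\sum_{j\le n_0}\eta_2(1-\eta_2)^{n_0-j}(1-\eta_1)^{j-1}\ge0$. The error is uniform in $g$. Up to that error, $D_n(a)$ is monotone in $n$ and decreases in $a$ at rate at least one.

**Case 1: $D_n(3/8)\le0$ for both $n\in\{n_0,2n_0\}$.** Then $D_n(1/2)<0$ for all $n\in[n_0,2n_0]$. Take $\theta^*=z/2+3x/4$, force $z$ for $n_0$ rounds, and then offer $\{x,z\}$. The regret is at least $n_0/4$.

**Case 2: $D_n(3/8)>0$ for some $n\in\{n_0,2n_0\}$.** Then $D_n(1/8)\ge1/5$. Take $\theta^*=z/8$ and force $z$ for $n$ rounds. Then offer $\{x,z\}$ for $N'=\lfloor\min\{T/4,1/(100\eta_2)\}\rfloor$ rounds. We show that $x$ is played at least $N'/3$ times, which gives regret at least $N'/24$.

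Let $p_x,p_z$ be the values of $f_2$ at the start of this phase, and let $G=\max\{|p_x|,|p_z|,1\}$. During the phase each value moves by at most $G(e^{1/100}-1)+o(1)\le G/50$. A play of $x$ lowers $D$ by $\eta_2(1-k)f_2(x)$. A play of $z$ raises it by $\eta_2(1-k)f_2(z)$, up to errors that sum to $o(1)$.

If $z$ is never played, we are done. Otherwise, plays of $x$ alone first lowered $D$ by at least $1/5$. Hence $2\eta_2N'p_x\ge1/5$, so $p_x\ge10$. At that moment $f_2(x)-f_2(z)\le1/7$, and therefore
$$0<p_x-p_z\le G/25+1/7.$$
This forces $G=p_x$, and both values of $f_2$ stay in $[0.9G,1.1G]$ throughout the phase. Just before the last play of $z$ we have $D\le0$. The play counts therefore satisfy $1.1\,n_x\ge0.9\,(n_z-1)$, which gives $n_x\ge N'/3$. ∎

## Appendix B. Proof of Theorem 2

Constants here depend only on $\kappa$. We construct a bounded number of instances such that, for every $g$, one of them has regret $\Omega(T)$. Averaging over $g$ proves the theorem.

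**Choice of dimension.** Put
$$\kappa_1=\kappa(1-2/d),\qquad\kappa_2=\kappa(1-4/d),\qquad\Lambda=\frac{d\kappa_1}{1+(d-1)\kappa_2}.$$
With $e_d=1-\kappa(1-2/d)$, the inequality $\Lambda\le1$ is equivalent to $e_d\ge(1-1/d)e_{d/2}$. If it held for all $d=4,8,\dots$, then $e_d\ge e_2/2>0$ along this sequence. That contradicts the continuity of $\kappa$ at 1. Fix $d\ge4$ with $\Lambda>1$.

**The trained networks.** All arms lie in the cube $\{\pm d^{-1/2}\}^d$. Let $V$ be a vertex, an edge, or the set of neighbors of a vertex. Each such $V$ is linearly independent and has an invertible kernel matrix $K_V$.

Suppose the learner plays only in $V$ and begins with $\Omega(T)$ cycles through it. After $j$ cycles, the error of $f_1$ on the span of $V$ is at most $\lambda_1/(\lambda_1+cj)$, and further plays in $V$ preserve this bound. Thus, once the cycles end, $\theta$ is within $o(1)$ of the projection of $\theta^*$ onto that span. The average label at each point of $V$ is also $o(1)$. The kernel ridge formula gives
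$$f_2(x)=g(x)-k_V(x)^\top\big(K_V+\lambda_2\operatorname{diag}(1/n_y)\big)^{-1}g_V+o(1).\tag{3}$$
Here $n_y$ counts the plays of $y\in V$, and $k_V(x)$ and $g_V$ list $k(x,y)$ and $g(y)$ over $V$. The error is uniform in $g$ and $\lambda_2$.

**Large initial functions fail.** Put $s=T/\lambda_2$ and fix a small constant $\varepsilon>0$. For an edge $\{x,y\}$, let $\alpha_x=n_x/\lambda_2$ and $\alpha_y=n_y/\lambda_2$. Then (3) gives $f_2(x)-f_2(y)=P/Q+o(1)$, where
$$P=g(x)-g(y)+\alpha_x\big(\kappa_1g(x)-g(y)\big)+\alpha_y\big(g(x)-\kappa_1g(y)\big),$$
$$Q=(1+\alpha_x)(1+\alpha_y)-\kappa_1^2\alpha_x\alpha_y\in[1,(1+s)^2].$$
This also holds with $\alpha_y=0$ when only $x$ is played.

Let $m=\lfloor T/8\rfloor$, and let $P^*$ be the maximum of $|P|$ over $n_x,n_y\in\{m,2m\}$. One play changes $P$ by at most $2P^*/m$.

Suppose $P^*\ge\varepsilon(1+s)^2$. Force the maximizing counts and then offer $\{x,y\}$. For the next $\lfloor m/4\rfloor$ rounds, $f_2$ favors the same arm by at least $\varepsilon/2-o(1)$. Choose $\theta^*$ so that the other arm is better by $\varepsilon/4$. The regret is then linear.

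We may therefore assume that every edge satisfies
$$|g(x)-g(y)|+s|g(y)-\kappa_1g(x)|+s|g(x)-\kappa_1g(y)|=O\big(\varepsilon(1+s)^2\big).\tag{4}$$

**Too little optimism fails.** For an ordered edge $(x,y)$, take $\theta^*=\theta^\circ$ as in (2). Force $x$ for $\lfloor T/2\rfloor$ rounds and then offer $\{x,y\}$. The arm $y$ is better by a constant, while $f_1(x)-f_1(y)=1/d+o(1)$ as long as only $x$ is played.

If $s\le1$, then (4) gives $|f_2(x)-f_2(y)|=O(\varepsilon)$ during these rounds. The learner never plays $y$, and we are done.

If $s>1$, then (4) gives $\max|g|=O(\varepsilon s)$ on the cube, because $\kappa_1<1$. Deleting the $\lambda_2$ term in (3) then changes $f_2$ by only $O(\varepsilon)$. The same instance has linear regret unless
$$g(y)-\kappa_1g(x)>\frac1{2d}.$$
Assume this inequality for all ordered edges. Averaging shows that the mean $\bar g$ of $g$ over the cube exceeds $1/(2d)$.

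**Enough optimism also fails.** Let $V(z)$ be the set of neighbors of $z$, and put
$$b(z)=g(z)-\frac\Lambda d\sum_{x\in V(z)}g(x).$$
The mean of $b$ is $-(\Lambda-1)\bar g$, so some $z$ has $b(z)<-(\Lambda-1)/(2d)$.

Take $\theta^*=az$ with $a=\min\{1,(\Lambda-1)/8\}$. Cycle through $V(z)$ for $\lfloor T/2\rfloor$ rounds, and then offer $z$ with one fixed neighbor $x$. The set $V(z)$ spans $\mathbb R^d$, so $f_1=h+o(1)$. Its kernel matrix is $(1-\kappa_2)I+\kappa_2\mathbf 1\mathbf 1^\top$. Hence (3) gives $f_2(x)=O(\varepsilon)$ and $f_2(z)=b(z)+O(\varepsilon)$ for as long as $z$ is unplayed.

The score of $z$ minus the score of $x$ is therefore at most
$$\frac{2a}d-\frac{\Lambda-1}{2d}+O(\varepsilon),$$
which is negative for small $\varepsilon$. The learner loses $2a/d$ in every remaining round. ∎

## Appendix C. Proof of Theorem 3

### C.1 Basic Bounds

Write $q(\phi)=f_2(\phi)-\tau$. For $0\le\alpha\le1$, Cauchy–Schwarz gives $f_2(\phi)\ge\alpha\|W\phi\|+\tau\sqrt{1-\alpha^2}$. Together with concavity of the square root, this yields
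$$\alpha\|W\phi\|-\tau\alpha^2\le q(\phi)\le\frac{\|W\phi\|^2}{2\tau}.\tag{5}$$
The learner maximizes $f_1+q$. Consequently, if $|h-f_1|\le q+\varepsilon$ on all arms of round $t$, then
$$\max_{x\in\mathcal X_t}h(x)-h(x_t)\le2q(\phi_t)+2\varepsilon.\tag{6}$$

We also use the energy inequality of the least-mean-squares filter (Hassibi et al., 1996). Say that matrices $Z_t$ have *input* $a_t$ if
$$Z_t=Z_{t-1}+\eta(a_t-Z_{t-1}\phi_t)\phi_t^\top.$$

**Lemma C.1.** If $\eta\le1$ and $\|\phi_t\|\le1$, then on every path
$$\|Z_t\|^2+\eta\sum_{s\le t}\|Z_{s-1}\phi_s\|^2\le\|Z_0\|^2+\eta\sum_{s\le t}\|a_s\|^2.$$
Suppose also that $a_s=\bar a_s+\zeta_s$, where $\bar a_s$ and $Z_{s-1}$ are determined before the noise $\xi_s$, and $\zeta_s$ has conditional mean zero. Then the inequality holds in expectation with $\|a_s\|^2$ replaced by $\|\bar a_s\|^2+\eta\|\zeta_s\|^2$.

*Proof.* With $p=Z_{s-1}\phi_s$,
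$$\|Z_s\|^2-\|Z_{s-1}\|^2\le2\eta\langle a_s-p,p\rangle+\eta\|a_s-p\|^2=\eta\big(\|a_s\|^2-\|p\|^2\big).$$
Sum over $s$. For the second claim, apply this to the step with input $\bar a_s$. Then add $\eta\zeta_s\phi_s^\top$, whose cross term has mean zero. ∎

### C.2 Main Proof

Put $\alpha=S/\beta$ and $\nu^2=\eta/T+\eta^2\sigma^2T$. We show that
$$\mathbb ER_T=O\big(S\sqrt{\Gamma T/\eta}+T\nu\big),\tag{7}$$
which gives the theorem on substituting $\eta$. We may assume $\alpha\le1$ and $\nu\le S$, since otherwise (7) follows from $R_T\le2T$.

**Exploitation error.** Let $v_t=\theta^*-\theta_t$. By Assumption 1, $y_t=\bar y_t+\xi_t$, where $\bar y_t=\langle v_{t-1},\phi_t\rangle+e_t$ and $|e_t|\le1/T$. Thus $v_t^\top$ has input $-e_t-\xi_t$. By induction and Lemma C.1, $\|v_t\|^2\le S^2+4T$, so the assumption applies in every round. The lemma also gives
$$\eta\sum_t\mathbb E\bar y_t^2\le2(S^2+\nu^2)+2\eta/T\le6S^2.\tag{8}$$

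**The bonus covers the error.** Let $u_t=W_{t-1}\phi_t/f_2(\phi_t)$, so that $\|u_t\|\le1$. The gradient step on $f_2$ is
$$W_t=W_{t-1}+\eta(y_tu_t-W_{t-1}\phi_t)\phi_t^\top,$$
so $W_t$ has input $y_tu_t$.

Define $z_t=v_t-W_t^\top v_0/\beta$. Then $z_0=0$, and $z_t^\top$ has input $-e_t-\xi_t-y_t\langle u_t,v_0\rangle/\beta$. Since $|\langle u_t,v_0\rangle|/\beta\le\alpha$, Lemma C.1 and (8) give
$$\mathbb E\|z_t\|^2\le4\nu^2+12\alpha^2S^2.$$
For every arm of round $t$, with gradient $\phi$, inequality (5) and $\tau\le\beta$ give
$$|h-f_1|\le\alpha\|W_{t-1}\phi\|+\|z_{t-1}\|+1/T\le q(\phi)+\alpha S+\|z_{t-1}\|+1/T.$$
By (6),
$$\mathbb ER_T\le2\sum_t\mathbb Eq(\phi_t)+O\big(TS^2/\beta+T\nu+1\big).\tag{9}$$

**The bonuses have a small sum.** Write $W_t=\beta P_t+E_t$. Here $P_0=I$ and $P_t$ has input zero, while $E_0=0$ and $E_t$ has input $y_tu_t$. Lemma C.1 and (8) give $\eta\sum_t\mathbb E\|E_{t-1}\phi_t\|^2\le7S^2$.

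On a fixed path, let $V=(I+\eta\Sigma_T)^{-1}$, and let $\mu_i$ be the eigenvalues of $\eta\Sigma_T$. The matrices $P_t-V$ have input $-V\phi_t$. The pathwise inequality gives
$$\eta\sum_t\|P_{t-1}\phi_t\|^2\le2\|I-V\|^2+4\eta\sum_t\|V\phi_t\|^2\le4\sum_i\frac{\mu_i}{1+\mu_i}\le4\Gamma.$$
Therefore
$$\eta\sum_t\mathbb E\|W_{t-1}\phi_t\|^2\le8\beta^2\Gamma+14S^2\le22\beta^2\Gamma.\tag{10}$$
With $\tau=\beta$, (5) and (10) give $\sum_t\mathbb Eq(\phi_t)\le11\beta\Gamma/\eta$. Substituting this and the value of $\beta$ into (9) proves (7). ∎

**No offset.** If $\tau=0$, set $u_t=0$ whenever $W_{t-1}\phi_t=0$. The proofs of (9) and (10) hold for any $\beta\ge S$, and Cauchy–Schwarz gives $\sum_t\mathbb Eq(\phi_t)\le\beta\sqrt{22\Gamma T/\eta}$. Without noise, $\eta=1$ and $\beta=S(T/\Gamma)^{1/4}$ then give regret $O(S\Gamma^{1/4}T^{3/4})$.

## Appendix D. Proof of Theorem 4

### D.1 Proof of Lemma 5

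At a stationary point $U$, define
$$B=\sum_{s\le t}\Big(1-\frac{\ell(y_s)}{f_2(\phi_s;U)}\Big)\phi_s\phi_s^\top.$$
Since $f_2\ge\tau$, we have $\frac12\Sigma_t\preceq B\preceq\frac32\Sigma_t$.

Work in an orthonormal eigenbasis of $U$, with eigenvalues $u_i$. Stationarity reads
$$\beta^2B_{ij}\sum_{r=0}^{2L-1}u_i^ru_j^{2L-1-r}=2\lambda_2(1-u_i)\mathbf 1\{i=j\}.$$
Because $\lambda_2=L\beta^2$, the diagonal equations are
$$B_{ii}u_i^{2L-1}=1-u_i.$$
As $B_{ii}\ge0$, they force $0<u_i\le1$. The off-diagonal equations then force $B_{ij}=0$ for $i\ne j$. Thus $B$ is diagonal in the same basis.

Fix an eigenvalue $u$ of $U$ and the corresponding eigenvalue $b\le3T/2$ of $B$. First,
$$bu^{2L}=u(1-u)\le1-u^{2L},$$
so $u^{2L}\le1/(1+b)$. Second,
$$1-u^{2L-1}\le2L(1-u)=2Lb\,u^{2L-1},$$
so $u^{2L-1}\ge1/(1+2Lb)$. Since $L\ge2$, we have $1+2Lb\le1+3L\,2^L\le3^{2L-1}$, and hence $u\ge1/3$. Together these give
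$$\frac1{6L(1+b)}\le u^{2L}\le\frac1{1+b}.$$
The lemma follows from $\frac12A_t\preceq I+B\preceq\frac32A_t$. ∎

### D.2 Main Proof

We use two results of Abbasi-Yadkori et al. (2011, Theorem 2 and Lemma 11) for ridge regression with $\lambda_1=1$, $\|\phi_t\|\le1$ and conditionally 1-sub-Gaussian noise. First, with probability at least $1-\delta$,
$$\|\theta_t-\theta^*\|_{A_t}\le S+\sqrt{\log\det A_t+2\log(1/\delta)}\le\gamma\quad\text{for all }t.$$
Second, $\sum_t\|\phi_t\|_{A_{t-1}^{-1}}^2\le2\log\det A_T\le2\Gamma$.

On the first event, $|\ell(y_t)|\le\gamma+1\le\tau/2$. Thus Lemma 5 applies after every round, and its conclusion also holds at initialization.

Put $\alpha=3\gamma\sqrt L/\beta=(L\Gamma/T)^{1/4}$. We may assume $\alpha\le1$, since otherwise the claimed bound exceeds $2T$. For every arm of round $t$, Lemma 5 and (5) give
$$|h-f_1|\le\gamma\|\phi\|_{A_{t-1}^{-1}}\le3\gamma\sqrt L\,\|U^L\phi\|=\alpha\|W\phi\|\le q(\phi)+\tau\alpha^2.$$
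They also give $q(\phi_t)\le(\beta^2/\tau)\|\phi_t\|_{A_{t-1}^{-1}}^2$. Summing (6),
$$R_T\le\frac{4\beta^2\Gamma}\tau+2\tau\alpha^2T=\frac{9\gamma L\Gamma}{\alpha^2}+8\gamma\alpha^2T=17\gamma\sqrt{L\Gamma T}.\qquad∎$$
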